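# Detecting Loss of Complexity from an I.I.D. Baseline in Intermittent Time Series: The Price of Transformation Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Winter and Burnley detect a loss of complexity by mapping each time series segment to its relative entropy, a transformation-invariant quantity, and applying a cumulative sum (CUSUM) method. We determine how small a loss any method can detect when the baseline is i.i.d. and each segment has its own unknown increasing transformation. There are $J$ independent segments of length $N$ after a given candidate change-point. Their lag order is fixed, and their common copula density has Hölder smoothness $s\ge2$. We prove a lower bound for all $N\ge2$ and $J\ge1$. For $N$ above a constant, rank tests match it up to constants for finitely dependent processes. They match it up to logarithms under geometric $\beta$-mixing if $J$ is polynomial in $N$. The rate has four regimes. One is a plateau, on which multiplying the number of segments by a power of $N$ does not improve the rate. We also find the best standardized mean shift that an invariant scalar map can deliver to a CUSUM statistic. For moderate $J$, the resulting detection rate is suboptimal by a power of $J$.

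***Keywords:*** Intermittent time series; Relative entropy; Transformation invariance; Minimax testing; Ranks.

## 1 Introduction

Repeated muscle contractions, and brain responses to repeated stimuli, are recorded as many separate segments. The measurement scale may drift between segments, while the scientific question concerns the dynamics within them. Li et al. (2024) therefore ask for a summary of each segment that is *transformation invariant*. They choose the relative entropy (RlEn) between an observation and its $m$ predecessors, estimate it with kernels, and search for a change in the mean of the estimates. Their theory builds on Robinson (1991) and Hong and White (2005). It concerns lag selection and the distribution of the estimate under independence, and does not say how small a loss of complexity is detectable.

We answer this question for a change from i.i.d. segments to dependent ones. Put $d=m+1$. If all segments share one measurement scale, the smallest detectable RlEn has the classical order $(NJ)^{-4s/(4s+d)}$. Table 1 shows what happens when each segment has its own scale.

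**Table 1.** Order of the smallest detectable RlEn for finitely dependent processes, with $J=N^\gamma$, $\gamma$ fixed and $\gamma_0=s+d/4-1$. The last column refers to the mean-shift criterion of Theorem 3.3.

| Range | Best test | Best invariant scalar map |
|---|---|---|
| $0\le\gamma\le\gamma_0$ | $(NJ)^{-4s/(4s+d)}$ | $(N^2J)^{-2s/(4s+d)}$ |
| $\gamma_0<\gamma\le2\gamma_0$ | $(N\log N)^{-s}$ | $(N^2J)^{-2s/(4s+d)}$ |
| $2\gamma_0<\gamma\le4s+d-2$ | $(N^2J)^{-2s/(4s+d)}$ | $(N^2J)^{-2s/(4s+d)}$ |
| $\gamma>4s+d-2$ | $(N^{3d+2}J)^{-s/(2s+2d)}$ | $(N^{3d+2}J)^{-s/(2s+2d)}$ |

*1. Few segments.* Invariance costs only a constant in the first regime. Reducing each segment to a scalar before averaging costs a factor $J^{2s/(4s+d)}$.

*2. The plateau.* A rank locates an observation only to within about $N^{-1/2}$. Finer features cannot be aligned across segments, and the rate stalls over a polynomial range of $J$.

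*3. Many segments.* Progress resumes through coincidences within each segment, which need no alignment. It slows again when the features become finer than the gap $1/N$ between neighbouring observations.

For one i.i.d. sample, the classical rate goes back to Ingster (1987). Berrett et al. (2021) and Kim et al. (2022) treat independence testing. Gayraud and Tribouley (2009) show that ranks attain the optimal adaptive rate for one bivariate sample. Patterns of fixed length suffice for consistency with i.i.d. pairs (Hoeffding, 1948), and Baringhaus and Grübel (2026) develop tests from the patterns in one sample. Closest to our last column is the work of Vuursteen et al. (2023), who quantify the cost of combining scalar statistics across Gaussian experiments. A loss of first-order information through misalignment is familiar from multireference alignment (Perry et al., 2019). To our knowledge, the joint rate in $N$ and $J$ is new even for independent samples of i.i.d. vectors, a case covered by Corollary 3.4.

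Section 2 sets up the problem and gives two rank algorithms. Section 3 states the bounds, Section 4 gives two examples, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Methodology

Fix $m\ge1$, $d=m+1$, $s\ge2$, $L>0$ and $\alpha\in(0,1)$. Positive constants $c,C$ depend only on these quantities and may change from line to line. We write $\|\cdot\|$ for an $L^2$ norm and $|\cdot|$ for the Euclidean norm.

Let $\mathcal H$ be the following Hölder ball on $[0,1]^d$. All partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 2.1.** Under $P$, the process $(U_i)$ is strictly stationary with uniform marginals on $(0,1)$. The vector $(U_1,\dots,U_d)$ has density $f=1+g$ with $g\in\mathcal H$.

Let $f_m$ be the density of $(U_1,\dots,U_m)$. The RlEn is $\mathfrak E(P)=\int f\log(f/f_m)$. Since $\int f_m\log f_m\ge0$ and $\log f\le g$,
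$$\mathfrak E(P)\le\|g\|^2. \tag{1}$$

Let $\beta(\tau)$ be the total variation distance between the joint law of $(U_i)_{i\le0}$ and $(U_i)_{i\ge\tau}$ and the product of their laws.

**Assumption 2.2.** For a given integer $\tau\ge2$, $\beta(\tau)\le\alpha/(2NJ)$.

Write $\mathcal P_\tau$ for the laws satisfying both assumptions. Let $\mathcal M$ consist of the Markov chains of order $m$ that satisfy Assumption 2.1, have $\beta(2)=0$, and have transition densities in $[1/2,3/2]$. Then $\mathcal M\subset\mathcal P_\tau$ for every $\tau\ge2$. The i.i.d. law is $P_0$.

### 2.1 Change-point Detection

We observe independent segments
$$X_{ji}=h_j(U_{ji}),\qquad i=1,\dots,N,$$
where the $h_j:(0,1)\to\mathbb R$ are unknown and strictly increasing. Under $\mathbb H_0$, all latent segments have law $P_0$. Under $\mathbb H_1$, the last $J$ have a common law $P$ with $\mathfrak E(P)\ge\delta$.

The earlier segments are independent of the last $J$ and have the same law under both hypotheses, so we discard them. The risk of a $[0,1]$-valued test $\varphi$ over a class $\mathcal Q$ is
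$$\mathcal R(\varphi;\mathcal Q,\delta)=\sup_h\mathbb E_{P_0,h}\varphi+\sup_h\ \sup_{P\in\mathcal Q:\ \mathfrak E(P)\ge\delta}\mathbb E_{P,h}(1-\varphi).$$

### 2.2 Resolution Scales

Define
$$K_1=(NJ)^{2/(4s+d)},\qquad K_2=(N^2J)^{1/(4s+d)},\qquad K_3=(N^{3d+2}J)^{1/(4s+4d)}.$$
The resolutions available *between* and *within* segments are
$$K_{\rm B}=\sqrt{N\log(1+K_1^2/N)},\qquad K_{\rm W}=\min(K_2,K_3).$$
The detection boundary will be
$$\boxed{\ \delta_*(N,J)=\max(K_{\rm B},K_{\rm W})^{-2s}.\ } \tag{2}$$
Note that $K_3^{4s+4d}=N^{3d}K_2^{4s+d}$. Hence $K_{\rm W}=K_2$ if $K_2\le N$, and $K_{\rm W}=K_3>N$ otherwise.

### 2.3 Algorithms

From each segment take the windows of $d$ consecutive observations that start at $1,\ 1+(m+\tau),\ 1+2(m+\tau),\dots$. Form $J_0$ groups of $(3d+2)n$ windows each, where
$$n=\Big\lfloor\frac{N}{J_0(3d+2)(m+\tau)}\Big\rfloor .$$
This gives $J'=J_0J$ groups. The even integer $J_0$ and the threshold constant $C_1$ below are fixed in Appendix D.

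In each group keep $2n$ windows *intact*, and split the others into $3n$ sets of $d$. From each set form a *scrambled* vector, whose $l$th coordinate is the $l$th coordinate of the set's $l$th window.

Let $r\le n$. The coordinates of the first $r$ scrambled vectors cut space into boxes $Q_k$, indexed in increasing order by $k\in\{0,\dots,r\}^d$. Using $n$ intact vectors and $n$ further scrambled vectors, put
$$D(k)=\frac{(r+1)^{d/2}}{n}\big(\#\{\text{intact vectors in }Q_k\}-\#\{\text{scrambled vectors in }Q_k\}\big).$$
Define $D'$ in the same way, with the same boxes and unused vectors. Both are functions of coordinatewise ranks. A separate reference sample is also used by Gayraud and Tribouley (2009).

In the two algorithms, $K_{\rm W}$ and $K_{\rm B}$ are evaluated at $(n,J')$.

**Algorithm 1 (within).** Set $K=\lceil K_{\rm W}\rceil+1$ and $r=\min(K,n)$. Compute $\mathcal I_*=\langle D,D'\rangle$ in each group. Reject if the average exceeds $C_1r^{d/2}/(n\sqrt{J'})$.

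**Algorithm 2 (between).** Set $K=\lceil K_{\rm B}/\sqrt{12d}\,\rceil$ and $r=n$. In each group, project $D$ orthogonally onto the polynomials in $k$ of degree at most $K$ in each coordinate. Average the projections over the two halves of the groups, obtaining $\bar V$ and $\bar V'$. Reject if $\langle\bar V,\bar V'\rangle>C_1K^{d/2}/(nJ')$.

The test $\varphi_*$ runs Algorithm 2 if $K_{\rm B}>K_{\rm W}$ and that algorithm's $K$ is at most $n/2$. Otherwise it runs Algorithm 1.

## 3 Theory

The main result applies to every test, whether or not it is invariant.

**Theorem 3.1.** *For all $N\ge2$ and $J\ge1$, every test $\varphi$ satisfies*
$$\mathcal R\big(\varphi;\mathcal M,c\,\delta_*(N,J)\big)\ge1-\alpha .$$

**Theorem 3.2.** *For all $\tau\ge2$, $N\ge C\tau$ and $J\ge1$,*
$$\mathcal R\big(\varphi_*;\mathcal P_\tau,C\tau^{2s}\delta_*(N,J)\big)\le\alpha .$$

For a fixed dependence range, $\tau$ is a constant and the two bounds agree. Under a given geometric bound on $\beta$, one can take $\tau\asymp\log(NJ)$. The bounds then differ by a factor of order $\log^{2s}(NJ)$, provided $N\ge C\tau$.

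Next, suppose that one map $\mathcal I$ is applied to every segment. Its mean shift is $\Delta_P(\mathcal I)=\mathbb E_P\mathcal I-\mathbb E_{P_0}\mathcal I$. We call $\mathcal I$ invariant if no strictly increasing transformation of the segment changes its value. An invariant map is a function of the ranks.

**Theorem 3.3.** *Let $N\ge2$ and $J\ge1$, and let every $h_j$ be the identity.*

*(a) For every map $\mathcal I$ with finite variance under $P_0$, there is $P\in\mathcal M$ with $\mathfrak E(P)\ge cK_2^{-2s}$ and*
$$\sqrt J\,|\Delta_P(\mathcal I)|\le\alpha\operatorname{sd}_{P_0}(\mathcal I). \tag{3}$$

*(b) If $\mathcal I$ is invariant, (a) holds with $K_{\rm W}$ in place of $K_2$.*

*(c) If $\tau\ge2$, $N\ge C\tau$ and $J\ge C$, there is an invariant map with*
$$\alpha\sqrt J\,\Delta_P(\mathcal I)>\operatorname{sd}_{P_0}(\mathcal I)+\operatorname{sd}_P(\mathcal I)$$
*for every $P$ satisfying Assumption 2.1, $\beta(\tau)=0$ and $\mathfrak E(P)\ge C\tau^{2s}K_{\rm W}^{-2s}$.*

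A normalized CUSUM contrast has the form $\sum a_j\mathcal I(X_j)$ with $\sum a_j^2=1$. Under (3), the change moves the mean of every such contrast by at most $\alpha$ null standard deviations. At a fixed lag order, this covers the kernel estimate of Li et al. (2024) whenever its null variance is finite.

**Corollary 3.4.** *Take $J$ independent samples, each of $N\ge C$ i.i.d. vectors with copula density $1+g$, $g\in\mathcal H$. Suppose that only the coordinatewise ranks within each sample are observed. For testing $g=0$ against $\|g\|^2\ge\delta$, the minimax risk is at least $1-\alpha$ at $\delta=c\delta_*(N,J)$ and at most $\alpha$ at $\delta=C\delta_*(N,J)$.*

For comparison, let all $h_j$ be equal and let $\tau$ be fixed. The windows can then be pooled into one sample, and the corollary gives the rate $\delta_*(NJ,1)\asymp K_1^{-2s}$. Inequality (9) below, with $K\asymp K_1$, gives the matching lower bound.

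## 4 Examples

### 4.1 Case 1: One lag and two derivatives

Let $m=1$, $s=2$ and $J=N^\gamma$. The four rates are
$$(NJ)^{-4/5},\qquad(N\log N)^{-2},\qquad(N^2J)^{-2/5},\qquad(N^8J)^{-1/4},$$
with transitions at $\gamma=3/2$, $3$ and $8$. Passing from $N^2$ to $N^3$ segments improves the boundary by at most a constant factor. With a common measurement scale, it would improve by a factor $N^{4/5}$.

### 4.2 Case 2: No mixing

Draw one fair sign per segment. Given the sign, let the $U_i$ be i.i.d. with density $1\pm\epsilon\cos(\pi u)$. For small $\epsilon>0$, Assumption 2.1 holds and $\mathfrak E>0$. The data are nevertheless a mixture of null laws, so every test has risk at least one for all $N$ and $J$. Thus the mixing condition in Theorem 3.2 cannot simply be dropped.

## 5 Discussion

When $J$ is moderate, pooling rank statistics before squaring them improves on the two-step method's mean-shift rate by a power of $J$. Beyond $J=N^{\gamma_0}$, invariance itself limits the improvement, and (2) gives the limit.

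The upper bounds assume an i.i.d. baseline, known $m$ and $s$, and a known number of changed segments (or a lower bound $J$ on that number). We do not treat localization. The least favourable chains are general smooth Markov chains, so the smaller class of Gaussian additive-noise autoregressions may admit faster rates. For tests that are not invariant, Theorem 3.1 uses the freedom to choose arbitrary increasing $h_j$. Theorem 3.3 concerns mean shifts only, since an unrestricted second step could decode a whole segment from one real number.

## Appendix A: Reductions and Preliminary Lemmas

We first reduce to rank tests, by a Ramsey argument of the kind used by Moran et al. (1985).

**Lemma A.1.** *Fix a test $\varphi$, a number $\zeta>0$ and finitely many absolutely continuous laws of $(U_{ji})$. There are strictly increasing $h_j$, and a test $\varphi'$ using only within-segment ranks, such that $|\mathbb E\varphi(X)-\mathbb E\varphi'|\le\zeta$ under each law.*

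*Proof.* Let $A$ be a set of $NJ$ positive integers, and let $R$ be a list of $J$ rank vectors. Split $A$, in increasing order, into $J$ runs of length $N$. Arrange the $j$th run according to the $j$th rank vector, and call the resulting array $k(A,R)$. Colour $A$ by the function
$$R\longmapsto\int_{[0,1]^{NJ}}\varphi(k(A,R)+w)\,dw,$$
rounded down to multiples of $\zeta/2$. There are finitely many colours. By Ramsey's theorem, there is a sequence $a_0<a_1<\cdots$ all of whose $NJ$-subsets have one colour, $\varphi'$.

For an integer $M$, set
$$h_j(u)=a_{(j-1)M+\lfloor Mu\rfloor}+Mu-\lfloor Mu\rfloor .$$
Replace each density by its averages over the grid cubes of side $1/M$. This changes it by $o(1)$ in $L^1$ as $M\to\infty$. The fractional parts of $X$ are now i.i.d. uniform and independent of the integer parts. The integer parts are distinct with probability $1-o(1)$. Given distinct integer parts, the mean of $\varphi$ is within $\zeta/2$ of $\varphi'$. Take $M$ large. ∎

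In the lower bounds, $\epsilon=c_0K^{-s}$, where $c_0\le1/2$ is chosen last. In Appendices A–C, the constants $c,C$ do not depend on $c_0$. A *perturbation of scale $K$* is a function $g$ on $[0,1]^d$ with the following properties.

- (P1) $|g|\le\epsilon$, and the integral of $g$ over any one coordinate vanishes.
- (P2) Extended by zero, $g$ has continuous partial derivatives of each order $j\le\lceil s\rceil$, bounded by $C\epsilon K^j$.
- (P3) $\|g\|^2\ge c\epsilon^2$.

The next lemma embeds such a function in a 1-dependent chain. For 1-dependent Markov chains in general, see Aaronson et al. (1992).

**Lemma A.2.** *For small $c_0$, each perturbation $g$ lies in $\mathcal H$ and defines a law $P_g\in\mathcal M$ with $\mathfrak E(P_g)\ge c\epsilon^2$. A randomization not depending on $g$ turns $N$ i.i.d. vectors of density $1+g$ into a segment of law $P_g$. The ranks of that segment depend on the vectors only through their coordinatewise ranks. For $g=0$, the randomization gives $P_0$.*

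*Proof.* Let $I_l=((l-1)/d,l/d)$. Let $\tilde g$ be $g$ rescaled to $I_1\times\dots\times I_d$ and extended by zero. By (P2), derivatives of order $k=\lceil s\rceil-1$ have increments at most
$$C\epsilon K^k\min(1,K|z-z'|)\le Cc_0|z-z'|^{s-k}.$$
So $g,\tilde g\in\mathcal H$ for small $c_0$.

Write $W_i=(u_i,\dots,u_{i+m})$. Two distinct overlapping windows cannot both lie in $I_1\times\dots\times I_d$. Hence
$$\prod_{i=1}^{N-m}\{1+\tilde g(W_i)\}=\sum_S\prod_{i\in S}\tilde g(W_i), \tag{4}$$
where $S$ runs over sets of pairwise disjoint windows. Integrating out $u_t$ removes every term with a window containing $t$. What remains is the product of the expressions (4) for the coordinates before and after $t$.

Thus (4) defines a stationary law $P_g$ with $\beta(2)=0$, $f_m=1$ and transition density $1+\tilde g$. Since $(1+x)\log(1+x)\ge x+x^2/3$ for $|x|\le1/2$, we get $\mathfrak E(P_g)\ge d^{-d}\|g\|^2/3$.

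Put $Y_i=l$ if $U_i\in I_l$, and call a window active if its labels are $(1,\dots,d)$. By (4) and (P1), the labels are i.i.d. uniform. Given the labels, the rescaled active windows are i.i.d. with density $1+g$. The other coordinates are independent of them and of each other, and uniform on their intervals.

Now let $Z_1,\dots,Z_N$ be the given vectors, and draw the labels independently. Fill an active window starting at $i$ with $Z_i$. Fill any other position $i$ with coordinate $Y_i$ of $Z_i$. Rescale each entry into its interval. The result has law $P_g$. Positions with different labels are ordered by their labels, and positions with the same label $l$ are ordered by the ranks in coordinate $l$. ∎

Let $p_{r,k}(x)=\binom rkx^k(1-x)^{r-k}$, and define
$$B_rv(k)=(r+1)\int_0^1v\,p_{r,k}.$$
This is the mean of $v$ at the $(k+1)$th order statistic of $r+1$ uniforms. Give $\{0,\dots,r\}$ the uniform probability. Then $B_r^*B_r$ is the Bernstein–Durrmeyer operator. By Derriennic (1981), the Legendre polynomial of degree $k$ on $[0,1]$ is an eigenfunction, with eigenvalue
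$$\lambda_{r,k}=\prod_{i=1}^k\frac{r+1-i}{r+1+i}\quad(k\le r),\qquad\lambda_{r,k}=0\quad(k>r).$$
The ratio $(1-x)/(1+x)$ is at most $e^{-2x}$ on $[0,1]$ and at least $e^{-3x}$ on $[0,1/2]$. Therefore
$$\lambda_{r,k}\le e^{-k^2/(r+1)}\ \text{ for all }k,\qquad\lambda_{r,k}\ge e^{-3k^2/r}\ \text{ for }k\le r/2. \tag{5}$$

**Lemma A.3.** *For fixed $j\ge1$, $\ \sum_k|p_{r,k}^{(j)}(x)|\le C_j\,r^j\{1+rx(1-x)\}^{-j/2}$.*

*Proof.* We may assume $r\ge j$. Up to sign, the sequence $p^{(j)}_{r,\cdot}(x)$ is $r!/(r-j)!$ times the $j$th difference of the $\mathrm{Bin}(r-j,x)$ probabilities. Write this law as a convolution of $j$ binomials, each with at least $\lfloor(r-j)/j\rfloor$ trials, and put one difference on each factor. By unimodality, each differenced factor has $\ell^1$ norm equal to twice its largest probability. That probability is at most $C(1+\text{variance})^{-1/2}$. Multiply these bounds. ∎

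In Appendices B and C, the vectors $Z_1,\dots,Z_N$ are uniform on $[0,1]^d$ under the reference measure. We write $R$ for their coordinatewise ranks and $\Pi=\mathbb E(\cdot\mid R)$. Under the density $1+g$, the likelihood ratio of $R$ is $\Pi\Lambda$, where $\Lambda=\prod_i\{1+g(Z_i)\}$.

## Appendix B: The First Three Regimes

We use Ingster's random signs, placed on bumps that are exactly orthogonal to all polynomials of low degree. Let $\mathcal V\subset L^2[0,1]$ be the orthogonal complement of the polynomials of degree less than $K$.

**Lemma B.1.** *For each integer $K\ge C$ there are functions $g_\theta\in\mathcal V^{\otimes d}$, linear in a parameter $\theta\in[-1,1]^p$, such that $g_\theta$ is a perturbation of scale $K$ whenever $\theta$ lies on an edge of the cube. For independent uniform vertices $\theta,\theta'$, the inner product $\rho=\langle g_\theta,g_{\theta'}\rangle$ satisfies*
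$$\mathbb Ee^{t\rho}\le e^{t^2\sigma^2/2}\quad(t\in\mathbb R),\qquad\sigma^2=\pi^{2d}c_0^4K^{-4s-d}. \tag{6}$$

*Proof.* The normalized Fejér kernel $F(t)=\{\sin(Kt/2)/(K\sin(t/2))\}^2$ is an even trigonometric polynomial of degree $K-1$. Its integral over a period is $2\pi/K$. Its translates by $t_a=2\pi a/K$, $0\le a<K$, sum to one.

Let $\mathcal A=\{a:K/8\le a\le3K/8\}$ and $F_a(t)=F(t-t_a)+F(t+t_a)$. With $q=\lceil s\rceil+1$ and $x=(1-\cos t)/2$ for $t\in[0,\pi]$, define
$$v_a(x)=\sin^{2q-1}(t)\cos(3Kt)F_a(t),\qquad g_\theta(z)=\epsilon\sum_{a\in\mathcal A^d}\theta_a\prod_{l=1}^dv_{a_l}(z_l).$$

*Orthogonality.* If $w$ is a polynomial of degree less than $K$, then
$$\int_0^1v_aw=\frac12\int_0^\pi\cos(3Kt)\,\big[\sin^{2q}(t)F_a(t)w(x(t))\big]\,dt .$$
For $K\ge2q$, the bracket is a cosine polynomial of degree less than $3K$. So the integral vanishes and $v_a\in\mathcal V$. Also
$$\sum_a|v_a|\le1,\qquad\int_0^1|v_a|\le\pi/K. \tag{7}$$
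This proves (P1).

*Smoothness.* Bernstein's inequality says that a trigonometric polynomial $T$ of degree $k$ satisfies $\sup|T'|\le k\sup|T|$. So, for any choice of signs, the $i$th derivative of $\cos(3Kt)\sum_a\pm F_a(t)$ is at most $(4K)^i$ in absolute value. Each application of $d/dx=(2/\sin t)\,d/dt$ lowers the power of $\sin t$ by at most two. Hence
$$\sum_a|v_a^{(j)}(x)|\le CK^j\sin^{2q-1-2j}(t),\qquad j\le\lceil s\rceil .$$
The exponent is positive, which proves (P2).

*Size.* For $a,a'\in\mathcal A$ we have $F_a(t_{a'})=\mathbf 1(a=a')$. Thus $|g_\theta|\ge c\epsilon|\theta_a|$ at the point $(x(t_{a_l}))_l$. These points lie in $[1/8,7/8]^d$ and are $c/K$ apart. On an edge, at least $cK^d$ of them have $|\theta_a|=1$. Since $g_\theta$ is $C\epsilon K$-Lipschitz, (P3) follows.

*Inner products.* Let $G$ be the Gram matrix of the functions $\prod_lv_{a_l}$. Cauchy–Schwarz and (7) give $\|G\|_{\rm op}\le(\pi/K)^d$. Hence $|G\theta'|^2\le\pi^{2d}K^{-d}$. Since $\rho=\epsilon^2\theta^\top G\theta'$, averaging over $\theta$ and using $\cosh y\le e^{y^2/2}$ proves (6). ∎

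**Lemma B.2.** *For $g\in\mathcal V^{\otimes d}$ and $\lambda=e^{-dK^2/N}$,*
$$\Big\|\Pi\sum_ig(Z_i)\Big\|^2\le2N\lambda\|g\|^2. \tag{8}$$

*Proof.* The function inside the norm is $\sum_it(R_i)$, where $t=B_{N-1}^{\otimes d}g$ and $R_i$ is the rank vector of $Z_i$. By (5), $\|t\|^2\le\lambda\|g\|^2$. Moreover, $t$ sums to zero in each coordinate. The $d$ rank permutations are independent and uniform, so
$$\mathbb Et(R_1)t(R_2)=\{-1/(N-1)\}^d\|t\|^2.$$
Expanding the square gives (8). ∎

**Proposition B.3.** *Let $K\ge\max(sK_{\rm B},K_2,C)$ and let $c_0$ be small. Draw a uniform vertex $\theta$, and then $J$ independent samples of size $N$ from $1+g_\theta$. The $\chi^2$ divergence of the law of their ranks from the null law is at most $Cc_0^4$.*

*Proof.* Put $\kappa=K_1^2/N$. Then $(K_1/K_{\rm B})^2=\kappa/\log(1+\kappa)\le1+\kappa$.

For every $K$, and even if the vectors themselves are observed, (6) gives
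$$1+\chi^2\le\mathbb E(1+\rho)^{NJ}\le\exp\{Cc_0^4(K_1/K)^{4s+d}\}. \tag{9}$$
If $K\le\sqrt N$, then $1+\kappa\le e$ and $K_1\le\sqrt e\,K$, so (9) suffices.

Suppose that $K>\sqrt N$. Then $N|\rho|\le N\epsilon^2\le1$. Write
$$\Lambda_\theta=1+\sum_ig_\theta(Z_i)+V_\theta,\qquad\text{so that}\quad\langle V_\theta,V_{\theta'}\rangle=(1+\rho)^N-1-N\rho .$$
Consider two matrices indexed by the vertices:
$$\Gamma(\theta,\theta')=\langle\Pi\Lambda_\theta-1,\Pi\Lambda_{\theta'}-1\rangle,\qquad\Gamma'(\theta,\theta')=4N\lambda\rho+2\langle V_\theta,V_{\theta'}\rangle .$$
For any real coefficients $a_\theta$, Lemma B.2 and the contraction property of $\Pi$ give
$$\Big\|\sum a_\theta(\Pi\Lambda_\theta-1)\Big\|^2\le4N\lambda\Big\|\sum a_\theta g_\theta\Big\|^2+2\Big\|\sum a_\theta V_\theta\Big\|^2 .$$
Thus $0\preceq\Gamma\preceq\Gamma'$. Entrywise products of positive semidefinite matrices are positive semidefinite, so entrywise powers preserve this ordering. Averaging the entries gives $0\le\mathbb E\Gamma^k\le\mathbb E\Gamma'^k$ for every $k$. Therefore
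$$1+\chi^2=\mathbb E(1+\Gamma)^J=\sum_k\binom Jk\mathbb E\Gamma^k\le\mathbb Ee^{J\Gamma'}.$$

Since $N|\rho|\le1$, each entry satisfies $\Gamma'\le4N\lambda\rho+2N^2\rho^2$. Integrating (6) against a Gaussian gives $\mathbb Ee^{t\rho^2}\le(1-2t\sigma^2)^{-1/2}$ for $0\le2t\sigma^2<1$. By Cauchy–Schwarz,
$$1+\chi^2\le\exp(16J^2N^2\lambda^2\sigma^2)\,(1-8JN^2\sigma^2)^{-1/4}.$$
Here $JN^2\sigma^2=\pi^{2d}c_0^4(K_2/K)^{4s+d}\le Cc_0^4$. Also $\lambda\le(1+\kappa)^{-ds^2}$, so
$$J^2N^2\lambda^2\sigma^2\le Cc_0^4(1+\kappa)^{2s+d/2-2ds^2}\le Cc_0^4 .$$
The claim follows. ∎

## Appendix C: The Fourth Regime

Here a single alternative suffices. Fix a multiple $q$ of four with $q\ge4s+4d+4$. Fix a nonzero smooth function $w$, supported in $(1/4,3/4)$, with $|w|\le1/2$. Put
$$u_j(x)=K^{-q}\frac{d^{q-j}}{dx^{q-j}}\{w(x)\cos Kx\}\quad(0\le j\le q),\qquad u=u_0 .$$
Then $u_j'=u_{j-1}$, $|u_j|\le CK^{-j}$, and $u(x)=w(x)\cos Kx+O(1/K)$. For $K\ge C$, we have $|u|\le1$, and $g(z)=\epsilon\prod_lu(z_l)$ is a perturbation of scale $K$.

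Assume $K\ge N$ and put $\eta=(N/K)^2$. Let $x_{(1)}<\dots<x_{(N)}$ be uniform order statistics. For a set $A$ of ranks, define
$$\Phi(A)=\mathbb E\prod_{a\in A}u(x_{(a)}).$$

**Lemma C.1.** *For $2\le b\le N$ and $A\subset\{b+1,\dots,N\}$,*
$$\sum_{a<b}|\Phi(\{a,b\}\cup A)|\le C\eta . \tag{10}$$
*For every $b$, we also have $\sum_{a\ne b}|\Phi(\{a,b\})|\le C\eta$ and $|\Phi(\{b\})|\le CK^{1-q/2}$.*

*Proof.* Condition on $x_{(b)}=y$ and on all higher order statistics. Only $y\in[1/4,3/4]$ contributes. The conditional density of $x_{(a)}$ on $[0,y]$ is
$$\omega_a(x)=\frac{b-1}{y}\,p_{b-2,a-1}(x/y).$$
By Lemma A.3, for $1/4\le x\le y$ and $1\le j\le3$,
$$\sum_a|\omega_a^{(j)}(x)|\le Cb^{j+1}\{1+b(y-x)\}^{-j/2}.$$
Three integrations by parts give
$$\int_0^yu\,\omega_a=u_1(y)\omega_a(y)-u_2(y)\omega_a'(y)+u_3(y)\omega_a''(y)-\int_0^yu_3\,\omega_a''' .$$
Sum the absolute values of the last three terms over $a$. The total is at most
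$$C\Big\{(b/K)^2+(b/K)^3+K^{-3}b^4\int_0^\infty(1+bt)^{-3/2}dt\Big\}\le C\eta .$$

The first term vanishes unless $a=b-1$, in which case it equals $(b-1)u_1(y)/y$. Multiply it by $u(y)$ and average over $y$, given $x_{(b+1)}=z$ and the higher order statistics. Take $z=1$ if $b=N$. The density of $y$ is $by^{b-1}/z^b$, so the result is
$$\frac{b(b-1)}{z^b}\int_0^zy^{b-2}\,(u_1^2/2)'(y)\,dy .$$
This is zero for $z\le1/4$. Otherwise, one more integration by parts bounds its absolute value by $b^2z^{-2}\sup u_1^2\le C\eta$. The factors indexed by $A$ are fixed by the conditioning and bounded by one. This proves (10).

The proof used only the support and size of the $u_j$, so it applies to $u(1-x)$ as well. That gives the sum over $a>b$. Finally, $q$ integrations by parts and Lemma A.3 give
$$|\Phi(\{b\})|\le N\int|u_q|\,|p^{(q)}_{N-1,b-1}|\le CK^{-q}N^{1+q/2}\le CK^{1-q/2}.\qquad∎$$

**Proposition C.2.** *If $K\ge\max(N,K_3,C)$, then $\|\Pi\Lambda-1\|^2\le Cc_0^2/J$.*

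*Proof.* For $S\subset\{1,\dots,N\}$, let $R^l(S)$ be the set of its ranks in coordinate $l$. The coordinates are independent, so
$$\Pi\Lambda-1=\sum_{k\ge1}\Lambda_k,\qquad\Lambda_k=\epsilon^k\sum_{|S|=k}\prod_{l=1}^d\Phi(R^l(S)).$$

*The term $k=1$.* Lemma C.1 and $|\Phi|\le1$ give $\|\Lambda_1\|^2\le C\epsilon^2K^{4-q}$. Since $J\le K^{4s+4d}$, this is at most $Cc_0^2/J$.

*The terms $k\ge3$.* For every $k\ge2$, (10) gives
$$\max_{|A|=k}|\Phi(A)|\le C\eta,\qquad\sum_{|A|=k}|\Phi(A)|\le C\eta\binom{N-1}{k-1}.$$
Hence, for $|S|=k$,
$$\mathbb E\,\Phi(R^1(S))^2\le C\eta^2k/N. \tag{11}$$
Since $s\ge2$, we have $\epsilon\le N^{-2}$. Thus $(N\epsilon)^k\le N\epsilon^2$ for $k\ge3$. The triangle inequality gives
$$\sum_{k\ge3}\|\Lambda_k\|\le C\eta^dN^{-d/2}\sum_{k\ge3}\frac{(N\epsilon)^kk^{d/2}}{k!}\le C\epsilon^2\eta^dN^{1-d/2}.$$

*The term $k=2$.* We have
$$\|\Lambda_2\|^2=\epsilon^4\sum_{|S|=|S'|=2}G_{SS'}^d,\qquad G_{SS'}=\mathbb E\,\Phi(R^1(S))\Phi(R^1(S')).$$
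Diagonal entries are bounded by (11). Put $r_b=\sum_{a\ne b}|\Phi(\{a,b\})|\le C\eta$. If $S$ and $S'$ share exactly one element, then $|G_{SS'}|\le CN^{-3}\sum_br_b^2$. If they are disjoint, then $|G_{SS'}|\le CN^{-4}(\sum_br_b)^2$. Both bounds are at most $C\eta^2N^{-2}$. As $d\ge2$,
$$\|\Lambda_2\|^2\le C\epsilon^4\eta^{2d}(N^{2-d}+N^{4-2d})\le C\epsilon^4\eta^{2d}N^{2-d}.$$

To finish, note that $\epsilon^4\eta^{2d}N^{2-d}=c_0^4N^{3d+2}K^{-4s-4d}\le c_0^4/J$. ∎

## Appendix D: Power of the Two Algorithms

In this appendix all windows are independent, with copula density $1+g$ and $g\in\mathcal H$. We work on the uniform scale, so the scrambled vectors are uniform on the cube. We write $J$ for the number of groups, take $n\ge2$, and evaluate all resolution scales at $(n,J)$. Constants do not depend on $A$, $J_0$ or $C_1$ until these are chosen.

Given the boxes, $D$ and $D'$ are i.i.d. Their mean $\xi$ and covariance $\Sigma$ satisfy
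$$\xi(k)=(r+1)^{d/2}\int_{Q_k}g,\qquad\Sigma\preceq\frac{2+L}{n}\operatorname{diag}(\nu_k),\qquad\nu_k=(r+1)^d\operatorname{vol}(Q_k). \tag{12}$$
Note that $\mathbb E\nu_k=1$.

**Lemma D.1.** *We have $\mathbb E|\xi|^4\le C\|g\|^4$ and $\operatorname{Var}\mathcal I_*\le C(r^d/n^2+\|g\|^4)$.*

*Proof.* Put $\nu(z)=\nu_k$ for $z\in Q_k$. The distance from $z_l$ to either end of its interval exceeds $t$ with probability at most $e^{-rt}$. So $\mathbb E\nu(z)^2\le C$, uniformly in $z$.

Cauchy–Schwarz gives $\xi(k)^2\le\nu_k\int_{Q_k}g^2$. Hence
$$|\xi|^4\le\Big(\int\nu g^2\Big)^2\le\|g\|^2\int\nu^2g^2,\qquad\sum_k\nu_k\xi(k)^2\le\int\nu^2g^2 .$$
The first claim follows. Also $\sum_k\nu_k^2=(r+1)^d\int\nu$. By (12),
$$\operatorname{Var}\mathcal I_*=\mathbb E\{2\xi^\top\Sigma\xi+\operatorname{tr}\Sigma^2\}+\operatorname{Var}|\xi|^2\le C\big(\|g\|^2/n+r^d/n^2+\|g\|^4\big).$$
The first term in the last bracket is at most the sum of the other two. ∎

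**Lemma D.2.** *Let $2\le r\le K$ and $\|g\|\ge AK^{-s}$, with $A$ sufficiently large. Then $\mathbb E\mathcal I_*\ge c(r/K)^{2d}\|g\|^2$.*

*Proof.* Put $\psi(t)=(1-|t|)_+^r$ and $\tilde\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. Two points $z,z'$ share a box with probability $\prod_l\psi(z_l-z_l')$. Extend $g$ by zero and let $\hat g$ be its unitary Fourier transform. Then
$$\mathbb E\mathcal I_*=\mathbb E|\xi|^2=(r+1)^d\int|\hat g(\omega)|^2\prod_l\tilde\psi(\omega_l)\,d\omega .$$
From $\psi(t)=\int_0^1r(r-1)(1-y)^{r-2}(y-|t|)_+\,dy$ we obtain
$$\tilde\psi(\omega)=\int_0^1r(r-1)(1-y)^{r-2}\,\frac{2(1-\cos\omega y)}{\omega^2}\,dy\ge\frac{cr}{r^2+\omega^2}.$$
For the inequality, restrict the integral to $y\le1/r$, where $(1-y)^{r-2}\ge e^{-1}$. It remains to show that a fixed fraction of $\|g\|^2$ lies at frequencies with $\max_l|\omega_l|\le CK$.

Let $v$ be the piecewise Taylor polynomial of $g$, of degree $\lceil s\rceil-1$, on the grid of mesh $1/K$. Then $\|g-v\|\le CK^{-s}\le\|g\|/6$. Equivalence of norms for polynomials on each grid cube gives
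$$\|v(\cdot+te_l)-v\|^2\le CKt\|v\|^2,\qquad0\le t\le1/K,$$
where $e_l$ is the $l$th unit vector. Average over $t\in[0,t_0]$, with $t_0\le1/K$, to get
$$\int2\Big(1-\frac{\sin\omega_lt_0}{\omega_lt_0}\Big)|\hat v|^2\le CKt_0\|v\|^2 .$$
The weight is at least one when $|\omega_l|\ge2/t_0$. Take $t_0=c/K$ with $c$ small. On the set $\max_l|\omega_l|\ge2/t_0$, the norm of $\hat v$ is then at most $\|v\|/2$. On the same set, the norm of $\hat g$ is at most $\|v\|/2+\|g-v\|\le3\|g\|/4$. ∎

**Proposition D.3.** *There are constants $C_1$ and $J_0$ such that, for even $J\ge J_0$, the test $\varphi_*$ has risk at most $\alpha/2$ against $\|g\|^2\ge C\delta_*(n,J)$.*

*Proof.* For each algorithm, suppose that $\|g\|\ge AK^{-s}$ with that algorithm's $K$.

*Algorithm 1.* Here $K\le3\min(K_2,K_3)$. By Lemma D.2,
$$\frac{\sqrt J\,\mathbb E\mathcal I_*}{r^{d/2}/n}\ge cA^2\,\sqrt J\,n\,r^{3d/2}K^{-2s-2d}.$$
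The factor after $cA^2$ equals $(K_2/K)^{2s+d/2}$ if $r=K$, and $(K_3/K)^{2s+2d}$ if $r=n$. It is therefore bounded below. In both cases we also have $K/r\le3J^{1/(4s+4d)}$. Using Lemma D.2 again,
$$\sqrt J\,\mathbb E\mathcal I_*\ge c\max\big\{A^2r^{d/2}/n,\ J^{s/(2s+2d)}\|g\|^2\big\}. \tag{13}$$
By Lemma D.1, the standard deviation of the average is an arbitrarily small fraction of its mean once $A$ and $J$ are large. Under the null, the average has mean zero and standard deviation at most $Cr^{d/2}/(n\sqrt J)$.

*Algorithm 2, with $K\le n/2$.* Put $\kappa=K_1^2/n$, so $\kappa\le J$. Since $K_{\rm B}^2\ge\log2$, we have $K\asymp K_{\rm B}$.

A point $z$ lies in $Q_k$ with probability $\prod_lp_{n,k_l}(z_l)$. Hence $\mathbb ED=(n+1)^{-d/2}B_n^{\otimes d}g$. By the formula for beta moments, $B_n$ maps the polynomials of degree at most $K$ onto the polynomials in $k$ of degree at most $K$. It also maps distinct Legendre polynomials to orthogonal vectors. So the projected vector has mean
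$$\mu=(n+1)^{-d/2}B_n^{\otimes d}g_K,$$
where $g_K$ is the $L^2$ projection of $g$ onto the polynomials of degree at most $K$ in each variable.

Jackson's theorem on the cube gives $\|g-g_K\|\le CK^{-s}$ for $g\in\mathcal H$ (Timan, 1963). For large $A$, (5) and the bound $K^2\le K_{\rm B}^2/(6d)+2$ yield
$$|\mu|^2\ge\tfrac12e^{-3dK^2/n}\|g\|^2\ge c(1+\kappa)^{-1/2}\|g\|^2 .$$
Now $nJ=K_1^{2s+d/2}$ and $(K_1/K_{\rm B})^2=\kappa/\log(1+\kappa)\ge\sqrt{1+\kappa}$. Therefore
$$|\mu|^2\ge c\max\big\{A^2K^{d/2}/(nJ),\ J^{-1/2}\|g\|^2\big\}. \tag{14}$$

Conditioning on the boxes splits the covariance of one projected vector into two parts. By (12), the first is at most $C/n$ times the identity, in dimension $(K+1)^d$. The second has trace at most $\mathbb E|\xi|^2\le C\|g\|^2$. So the covariance $S$ of $\bar V$ has Frobenius norm
$$\|S\|_F\le C(K^{d/2}/n+\|g\|^2)/J .$$
The statistic $\langle\bar V,\bar V'\rangle$ has mean $|\mu|^2$ and variance at most $2|\mu|^2\|S\|_F+\|S\|_F^2$. By (14), $\|S\|_F\le C(A^{-2}+J^{-1/2})|\mu|^2$. Under the null, the statistic has mean zero and standard deviation at most $CK^{d/2}/(nJ)$.

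*Choice of constants.* By Chebyshev's inequality, we can choose $C_1$ so that both null errors are at most $\alpha/4$. By (13) and (14), we can then choose $A$ and an even $J_0$ so that both errors under the alternative are at most $\alpha/4$.

It remains to check that the selected algorithm has $K\ge c\max(K_{\rm B},K_{\rm W})$. This is immediate unless $K_{\rm B}>K_{\rm W}$ and Algorithm 2 would have $K>n/2$. In that case $n\le CK_{\rm B}$, while $K_{\rm B}^2\le n\log(1+J)$. Thus
$$K_{\rm B}\le C\log(1+J)\le CJ^{1/(4s+4d)}\le CK_{\rm W},$$
and Algorithm 1 suffices. ∎

## Appendix E: Proofs of the Main Results

*Proof of Theorem 3.1.* If $K_2\le N$, use Proposition B.3 with the smallest permitted integer $K$. If $K_2>N$, use Proposition C.2 in the same way. In the latter case, the divergence for $J$ samples is at most $(1+Cc_0^2/J)^J-1$.

In both cases $K\le C\max(K_{\rm B},K_{\rm W})$, and the ranks of the $J$ samples have $\chi^2\le Cc_0^2$. Lemma A.2 transfers this bound to the ranks of segments from a finite family in $\mathcal M$. Every law in the family has $\mathfrak E\ge cc_0^2\delta_*(N,J)$.

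Choose $c_0$ so that the total variation distance, which is at most $\sqrt{\chi^2}/2$, is at most $\alpha/2$. Every rank test then has risk at least $1-\alpha/2$ on this family. Lemma A.1 with $\zeta=\alpha/4$ completes the proof. ∎

*Proof of Theorem 3.2.* The last index of a window and the first index of the next differ by $\tau$. Separating the windows one at a time shows that their joint law is within $NJ\beta(\tau)\le\alpha/2$, in total variation, of the independent model of Appendix D. Under $P_0$ the two laws coincide.

For $N\ge C\tau$, we have $n\ge2$ and $N/n\le C\tau$. Both $K_{\rm B}/N$ and $K_{\rm W}/N$ are nonincreasing in $N$ and nondecreasing in $J$. Hence
$$\delta_*(n,J_0J)\le(N/n)^{2s}\delta_*(N,J)\le C\tau^{2s}\delta_*(N,J).$$
Apply (1) and Proposition D.3. ∎

*Proof of Theorem 3.3.* (a) Use Lemma B.1 with $K=\lceil\max(K_2,C)\rceil$. Let $\bar P$ be the average, over the vertices $\theta$, of the law of one segment under $P_{g_\theta}$. By Lemma A.2 and (6),
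$$\chi^2(\bar P,P_0)\le\mathbb E(1+\rho)^N-1\le e^{N^2\sigma^2/2}-1\le Cc_0^4/J .$$
For small $c_0$, Cauchy–Schwarz gives (3) with $\bar P$ in place of $P$.

The function $\theta\mapsto\mathbb E_{P_{g_\theta}}\mathcal I$ is continuous on the union of the edges of the cube, which is connected. At some point of an edge, it therefore equals its average over the vertices. The law at that point belongs to $\mathcal M$, satisfies (3), and has $\mathfrak E\ge cK_2^{-2s}$.

(b) If $K_2\le N$, this is (a). Otherwise apply Proposition C.2, Lemma A.2 and Cauchy–Schwarz.

(c) Take $\mathcal I=\mathcal I_*$ from Algorithm 1, with one group per segment. The windows are exactly independent, and $\mathbb E_{P_0}\mathcal I_*=0$. Since $K_{\rm W}(n,J)\ge(n/N)K_{\rm W}(N,J)$, the claim follows from (1), (13) and Lemma D.1. ∎

*Proof of Corollary 3.4.* Propositions B.3 and C.2, together with (P3), give the lower bound directly. For the upper bound, divide each sample into $J_0$ groups and apply Proposition D.3 with $n=\lfloor N/\{J_0(3d+2)\}\rfloor$. ∎
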